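# Computational Limits of the Laws of Outlier Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebtekar, Wang and Janzing showed that the randomness deficiency of a sample from a causal Bayesian network is the sum of the deficiencies at its mechanisms, so that weak outliers cannot cause strong ones. Their score is uncomputable. We determine how far these laws extend to scores computed by polynomial-size circuits. For scores of logarithmically many bits, the decomposition holds unconditionally on transitive graphs. On every other graph, it holds if and only if public-key encryption does not exist. Without encryption, the expected loss is inverse polynomial. With encryption, a root cause that escapes every efficient test of its mechanism produces an extreme outlier. For scores of unrestricted size, weak outliers can cause strong ones if and only if some random problem is hard to refute although its expected number of solutions is exponentially small. A graphical criterion completes the classification for every graph, root cause and set of observed effects. The hardness notions are non-uniform and are required at infinitely many input lengths.

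## 1 Introduction

When a system produces an outlier, one wants to know which component failed. A natural procedure is to compare the output of each component with its inputs. This presupposes that any evidence of failure in the whole system can be found again in its parts.

Causal Bayesian networks make the presupposition precise. Let $G$ be a directed acyclic graph on variables $X_1,\dots,X_n$, listed in causal order. Normal and anomalous operation are described by
$$P(x)=\prod_j P_j(x_j\mid \mathrm{pa}_j),\qquad Q(x)=\prod_j Q_j(x_j\mid \mathrm{pa}_j).$$
The *root causes* are the nodes with $Q_j\ne P_j$.

### 1.1 Outlier scores from randomness deficiency

Building on the conditional outlier scores of Budhathoki et al. (2022), Ebtekar et al. (2025) score a sample by its randomness deficiency $\delta(x)=-\log P(x)-K(x\mid P^*)$. Under the algorithmic Markov condition, their Theorem 3.2 gives the *decomposition*
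$$\delta(x_1,\dots,x_n)=\sum_j\delta(x_j\mid \mathrm{pa}_j)+O(1).\tag{1}$$
For a unique root cause $r$, their Corollary 3.3 extends the *conservation* law of Levin (1984):
$$\delta(x_i)\le\delta(x_r\mid\mathrm{pa}_r)+O(1).\tag{2}$$
Since $\delta$ is uncomputable, they propose looking for computable scores with the same properties, and find them in linear Gaussian models. We ask whether such scores can be efficient whenever the mechanisms are.

### 1.2 Limitations of current approaches

**No bound on running time.** Orchard et al. (2025, 2026) use versions of (2) for tail-probability scores to locate root causes and to falsify causal graphs. Daskalakis and Pan (2017) and Ding et al. (2021) bound divergences between Bayesian networks by sums of local terms. The latter include neural discriminators, under Lipschitz assumptions and with rates that deteriorate with the dimension. These results do not say whether efficient local tests can match an efficient joint test.

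**Computational results concern other identities.** One-way functions obstruct symmetry of information for time-bounded Kolmogorov complexity (Longpré and Mocas, 1993), and an average-case version of this failure characterizes them (Hirahara et al., 2023). The chain rule for conditional pseudoentropy can also fail (Krenn et al., 2013). Meyer et al. (2025) separate computational from ordinary relative entropy, and Liu et al. (2024) characterize public-key encryption by a learning problem. We know of no earlier characterization of the efficient versions of (1) or (2).

### 1.3 Our contributions

We construct two kinds of counterexample, and prove that the hardness assumption behind each is necessary.

The first hides an anomaly by encrypting it, an idea familiar from kleptography (Young and Yung, 1997) and public-key steganography (von Ahn and Hopper, 2004). The converse is the harder direction: for scores of logarithmic size, *any* inverse-polynomial violation of the decomposition yields public-key encryption (Theorem 3.3).

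The second needs only a cause and an effect. It exploits the fact that a conditional score must be calibrated for every value of the parents. Together, the two determine exactly when weak outliers can cause strong ones (Theorem 3.5).

Section 2 gives the definitions, Section 3 the results, and Section 4 examples. The proofs are in the supplementary material.

## 2 Key ingredients

### 2.1 Efficient tests

All objects are families indexed by a size parameter $\kappa$. *Efficient* means computed by circuits of size polynomial in $\kappa$. Samplers may use fair coins, and tests are deterministic. Variables are bit strings, and numbers are written in fixed-point binary. A network is efficient if each mechanism has an efficient sampler, defined for all parent strings.

An *inverse polynomial* is a function $\eta(\kappa)\in(0,1/2]$ with $1/\eta$ polynomially bounded. We write $\log$ for $\log_2$, and $\mathrm{negl}$ for $\kappa^{-\omega(1)}$. Two distributions are *indistinguishable* if every efficient circuit accepts them with probabilities differing by $\mathrm{negl}$.

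**Definition 2.1 (Tests).** A *joint test* is a function $\Lambda(x)\ge0$ with $\mathbf E_P\Lambda\le1$. It is a test *on* a set of nodes $S$ if it depends only on $x_S$. A *history test* for node $j$ is a function $F(x_{<j},x_j)\ge 0$ with
$$\sum_{x_j}P_j(x_j\mid\mathrm{pa}_j)\,F(x_{<j},x_j)\le1\qquad\text{for every }x_{<j}.$$
A *local test* $\Lambda_j$ is a history test that depends only on $(\mathrm{pa}_j,x_j)$. A test is *moderate* if its values are polynomially bounded.

The *score* of a test is $\lambda=\log\Lambda$. The deficiencies in (1) are scores of joint and local tests. Moderate tests give scores of at most $O(\log\kappa)$ bits, corresponding to the significance levels that efficient Monte Carlo simulation can resolve.

### 2.2 Efficient laws of propagation

We measure a test by its expected score under the anomaly, as is customary for e-values (Grünwald et al., 2024).

**Definition 2.2 (Decomposition and conservation).** *Decomposition* holds on $G$ if, for all efficient $P,Q$ on $G$, every efficient joint test $\Lambda$ and every inverse polynomial $\eta$, there are efficient local tests with
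$$\sum_j\mathbf E_Q\lambda_j\ \ge\ \mathbf E_Q\lambda-\eta\qquad\text{for all large }\kappa.\tag{3}$$
*Conservation* holds for $(G,r,S)$ if, whenever in addition $Q_j=P_j$ for $j\neq r$ and $\Lambda$ is a test on $S$, there is an efficient local test with
$$\mathbf E_Q\lambda_r\ \ge\ \mathbf E_Q\lambda-\eta\qquad\text{for all large }\kappa.\tag{4}$$
Either law holds *for moderate tests* if it holds for all moderate $\Lambda$.

Without the efficiency requirement, both laws follow from the chain rule for relative entropy. Only one direction of (1) is at issue, because a sum of local scores is always a joint score. By Jensen's inequality, $\mathbf E_Q\lambda_j\le0$ at an unchanged mechanism. Hence decomposition implies conservation.

The local tests may depend on $Q$. Our counterexamples therefore defeat even an analyst who knows which anomaly to expect. Our positive results assert that the tests exist.

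### 2.3 Two notions of hardness

**Definition 2.3 (Public-key encryption).** *Public-key encryption exists* if there are efficient algorithms for key generation, encryption and decryption such that, on some infinite set of $\kappa$:

- each message bit is decrypted correctly with probability at least $3/4$;
- encryptions of $0$ and $1$ are indistinguishable given the public key.

Repetition with independent keys and majority voting then gives a scheme for $\kappa$-bit messages with error at most $2^{-\kappa}$.

**Definition 2.4 (Hard refutation).** A *refutation problem* consists of an efficiently samplable instance $X$ and an efficient predicate $V(x,w)$, whose number of witnesses $N(x)=|\{w:V(x,w)=1\}|$ satisfies $\mathbf E N(X)\le2^{-\kappa}$. A *refuter* is a circuit that accepts only strings $x$ with $N(x)=0$. The problem is *hard* if no efficient refuter accepts $X$ with probability at least $1/2$ for all large $\kappa$.

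A pseudorandom generator that adds $\kappa$ bits gives a hard refutation problem, with uniform instances and seeds as witnesses. No hard refutation problem exists if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### 2.4 Graphical conditions

A graph is *transitive* if every proper ancestor of a node is a parent of it.

When considering $(G,r,S)$, we assume that $S$ contains $r$ or a descendant of $r$. Otherwise the anomaly does not affect $X_S$. A *bypass* is a directed path, possibly of length zero, from a proper ancestor of $r$ to a node of $S$ that avoids $\mathrm{PA}_r\cup\{r\}$. For example, a polytree has no bypass when $S$ is a single node.

## 3 Decomposition of efficient outlier scores

An efficient moderate joint test always splits into efficient history tests (Lemma A.3). The difficulty is to discard the predecessors that are not parents. They are statistically irrelevant, but may help with computation.

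**Lemma 3.1 (Localization).** *Suppose that $G$ is transitive or that public-key encryption does not exist. Let $P,Q$ be efficient, and let $F\le M$ be an efficient history test for a node $j=j(\kappa)$, where $M\ge1$ is polynomially bounded. For every inverse polynomial $\eta$ there is an efficient local test such that, for all large $\kappa$,*
$$0<\Lambda_j\le cM/\eta^2,\qquad \mathbf E_Q\log\Lambda_j\ge\mathbf E_Q\log F-c\eta .$$
*Here $c$ is an absolute constant.*

The next example shows what encryption changes.

**Example 1 (An encrypted anomaly).** Let $g$ generate a group of prime order $p\approx2^\kappa$ in which the decisional Diffie–Hellman problem is hard. We ignore the negligible error in sampling from it with fair coins. On the graph $Z\to U\to W\to Y$ with the additional edge $Z\to Y$, put
$$U=g^Z,\qquad W=(W_1,W_2)=(g^R,\,U^RA),\qquad Y=W_2W_1^{-Z},$$
where $Z$ and $R$ are uniform exponents. Normally the noise $A$ is a uniform group element, so $Y$ is uniform. The anomaly sets $A=1$.

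Under the anomaly $Y=1$, which earns $\log p$ bits from the test $p\,\mathbf 1\{y=1\}$. Yet $(U,W)$ is indistinguishable from normal, and all other mechanisms are unchanged.

The algorithmic Markov condition holds here. Condition all complexities on a description of the group, so that the mechanisms have constant complexity. Then
$$K(x)\le\sum_jK(x_j\mid\mathrm{pa}_j^*)+O(1)\le-\log Q(x)+O(1),$$
while $K(x)\ge-\log Q(x)-t$ with probability at least $1-2^{-t}$. As (2) predicts, $\delta(w\mid u)\ge\log p-O(1)$. No efficient local test recovers this evidence.

The same construction works with any encryption scheme and any bypass.

**Lemma 3.2 (Invisible root causes).** *Suppose that public-key encryption exists and $(G,r,S)$ has a bypass. There are efficient $P,Q$, differing only at $r$, such that on an infinite set of $\kappa$:*

1. *For each integer $0\le k\le\kappa-2$, an efficient test on $S$ with scores in $[-1,k+1]$ satisfies $Q(\lambda\ge k)\ge1-2^{-\kappa}$.*
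2. *Every efficient local test, at every node, satisfies $\mathbf E_Q\lambda_j\le\mathrm{negl}$, and $Q(\lambda_j\ge t)\le2^{-t}+\mathrm{negl}$ for all $t$.*

These lemmas give our first main result.

**Theorem 3.3 (Decomposition of moderate scores).** *If $G$ is transitive, decomposition holds for moderate tests. For every other fixed $G$, it holds for moderate tests if and only if public-key encryption does not exist. The positive statements also hold for graphs that depend on $\kappa$ and have polynomially many nodes.*

Thus a persistent loss of even $\kappa^{-100}$ bits, in a single efficient network with a moderate test, implies the total failure described in Lemma 3.2. At a coarser precision, the decomposition also controls individual samples.

**Corollary 3.4 (Sample-wise decomposition).** *Fix $G$, and suppose that it is transitive or that public-key encryption does not exist. For efficient $P,Q$, an efficient moderate joint test and a constant $\varepsilon>0$, there are efficient local tests with*
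$$\mathbf E_Q\Big(\lambda-\sum_j\lambda_j\Big)_+\le\varepsilon\log\kappa\qquad\text{for all large }\kappa.$$

Our second main result classifies conservation, with or without a bound on the scores.

**Theorem 3.5 (When weak outliers cannot cause strong ones).** *Conservation holds for a fixed $(G,r,S)$ exactly under the following conditions.*

| Position of the root cause | Moderate tests | Unrestricted tests |
|---|---|---|
| $r$ has no parents | always | always |
| $r$ has parents, and there is no bypass | always | no hard refutation problem exists |
| there is a bypass | public-key encryption does not exist | no hard refutation problem exists |

*Where the last column fails, there is an example in which every efficient local test loses at least $\kappa/2-1$ bits for infinitely many $\kappa$.*

In particular, a hard refutation problem rules out unrestricted decomposition on every graph that has an edge.

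## 4 Relation to concrete anomaly scores

**Example 2 (Compression and tail scores).** In Example 1, let $L(w\mid u)$ be the length of any efficient prefix-free code, such as a Lempel–Ziv code. By Kraft's inequality, $2\log p-L(w\mid u)$ is a local score. It therefore exceeds $t$ with probability at most $2^{-t}+\mathrm{negl}$ under the anomaly.

The conditional p-value $P(\tau(W)\ge\tau(w)\mid u)$ does no better, for any efficient feature $\tau$. By Lemma A.1, an efficient function approximates it everywhere within any inverse polynomial $\eta$. Indistinguishability then shows that it is at most $\alpha$ with $Q$-probability at most $\alpha+2\eta+\mathrm{negl}$.

**Example 3 (A faulty clique detector).** Let $X$ be a uniformly random graph on $\kappa$ vertices, with $\kappa$ a power of two. The mechanism for $Y$ draws $k\approx\kappa^{1/3}$ vertices, and reports $Y=1$ if they are distinct and form a clique. The anomaly always reports $1$. The marginal score of this report is at least $\binom k2$.

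If $x$ contains a $k$-clique, then $P(Y=1\mid x)\ge\kappa^{-k}$. A local score above $k\log\kappa$ therefore certifies that $x$ has no $k$-clique. Under the planted clique conjecture for circuits, efficient local scores exceed $k\log\kappa$ with probability $o(1)$. The marginal score is then almost the square of the score of its root cause.

**Example 4 (The logarithmic bound is optimal).** Let $g:\{0,1\}^a\to\{0,1\}^{2a}$ be pseudorandom against circuits of size polynomial in $\kappa$. Let $X$ be uniform on $\{0,1\}^{2a}$, and let $Y=\mathbf 1\{g(W)=X\}$ for a fresh uniform seed $W$. The anomaly sets $Y=1$, which has marginal score $2a$.

Calibration forces $\lambda_Y(x,1)\le a$ on the range of $g$. If $\lambda_Y$ is efficient, pseudorandomness forces the same bound on all but a negligible fraction of strings $x$. Efficient scores are polynomially bounded above, so $\mathbf E_Q\lambda_Y\le a+\mathrm{negl}$.

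One-way functions allow $a=\lceil\kappa^\varepsilon\rceil$ for any $\varepsilon>0$ (Håstad et al., 1999). Generators with security $2^{\Omega(a)}$ allow any $a=\omega(\log\kappa)$. Under the latter assumption, the $O(\log\kappa)$ bound on scores in Theorem 3.3 cannot be replaced by any $\omega(\log\kappa)$ bound, even on the transitive graph $X\to Y$.

## 5 Conclusions

Two obstacles separate the laws of outlier propagation from efficient scores. An ancestor may hold the key needed to recognize a failure, and a very small conditional probability may be hard to certify. For a single root cause, Theorem 3.5 shows that these are the only obstacles. For moderate scores only the first remains, with any number of root causes, and it disappears if tests may read all causal predecessors.

We have not determined whether the absence of hard refutation problems suffices for unrestricted decomposition with several root causes. We also do not give a uniform algorithm for finding the local tests.

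## References

- L. Adleman (1978). Two theorems on random polynomial time. FOCS.
- L. von Ahn and N. Hopper (2004). Public-key steganography. EUROCRYPT.
- E. Arıkan (2010). Source polarization. ISIT.
- B. Barak, R. Shaltiel and A. Wigderson (2003). Computational analogues of entropy. RANDOM.
- I. Berman, A. Degwekar, R. Rothblum and P. Vasudevan (2018). From laconic zero-knowledge to public-key cryptography. CRYPTO.
- K. Budhathoki, L. Minorics, P. Blöbaum and D. Janzing (2022). Causal structure-based root cause analysis of outliers. ICML.
- C. Daskalakis and Q. Pan (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. COLT.
- M. Ding, C. Daskalakis and S. Feizi (2021). GANs with conditional independence graphs: on subadditivity of probability divergences. AISTATS.
- A. Ebtekar, Y. Wang and D. Janzing (2025). Toward universal laws of outlier propagation. UAI; arXiv:2502.08593.
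- P. Grünwald, R. de Heide and W. Koolen (2024). Safe testing. J. R. Stat. Soc. B.
- V. Guruswami and P. Xia (2015). Polar codes: speed of polarization and polynomial gap to capacity. IEEE Trans. Inf. Theory.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby (1999). A pseudorandom generator from any one-way function. SIAM J. Comput.
- S. Hirahara, R. Ilango, Z. Lu, M. Nanashima and I. Oliveira (2023). A duality between one-way functions and average-case symmetry of information. STOC.
- T. Holenstein and R. Renner (2005). One-way secret-key agreement and applications to circuit polarization and immunization of public-key encryption. CRYPTO.
- R. Impagliazzo and M. Luby (1989). One-way functions are essential for complexity based cryptography. FOCS.
- S. Krenn, K. Pietrzak and A. Wadia (2013). A counterexample to the chain rule for conditional HILL entropy. TCC.
- L. Levin (1984). Randomness conservation inequalities. Information and Control.
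- Y. Liu, N. Mazor and R. Pass (2024). On white-box learning and public-key encryption. IACR ePrint 2024/1931.
- L. Longpré and S. Mocas (1993). Symmetry of information and one-way functions. Inf. Process. Lett.
- H. Mahdavifar and A. Vardy (2011). Achieving the secrecy capacity of wiretap channels using polar codes. IEEE Trans. Inf. Theory.
- J. Meyer, A. Raza, J. Rizzo, L. Leone, S. Jerbi and J. Eisert (2025). Computational relative entropy. arXiv:2509.20472.
- X. Nguyen, M. Wainwright and M. Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory.
- W. Orchard, N. Okati, S. Garrido Mejia, P. Blöbaum and D. Janzing (2025). Root cause analysis of outliers with missing structural knowledge. NeurIPS.
- W. Orchard, P. Faller and D. Janzing (2026). Falsifying causal graphs with outlier events. arXiv:2607.12145.
- S. Vadhan and C. Zheng (2012). Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC.
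- S. Verdú (1990). On channel capacity per unit cost. IEEE Trans. Inf. Theory.
- A. Young and M. Yung (1997). Kleptography: using cryptography against cryptography. EUROCRYPT.

---

# Supplementary Material

Throughout, $\eta$ is an inverse polynomial and $M\ge 1$ is polynomially bounded. We may take both to be powers of two. Constants in $O(\eta)$ are absolute. Values of tests are rounded down with small relative error, which preserves calibration.

## A Averaging and normalization

We start with the derandomization argument of Adleman (1978).

**Lemma A.1 (Averaging).** *Let $g(u,\omega)$ be efficient, with $|g|$ polynomially bounded, and let $\omega$ have any distribution. Some efficient function is within $\eta$ of $\mathbf E_\omega g(u,\omega)$ for every $u$.*

*Proof.* Apply Hoeffding's inequality and a union bound over the $2^{\mathrm{poly}(\kappa)}$ inputs $u$. With positive probability, the average over polynomially many samples of $\omega$ has the required accuracy everywhere. Hardwire such samples. ∎

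By shifting, the approximation can be taken from above or from below. Taking $\omega$ to describe a circuit shows that the lemma applies to mixtures of circuits with a common polynomial size bound.

Fix a node $j$, and write $U=\mathrm{PA}_j$ and $X=X_j$. For $f(u,x)\ge0$, define
$$\mu_f(u)=\sum_xP_j(x\mid u)f(u,x),\qquad J(f)=\mathbf E_Q\big[\ln f(U,X)+1-\mu_f(U)\big].$$
This is the variational functional of Nguyen et al. (2010).

**Lemma A.2 (Normalization).** *Let $0\le f\le M$ be efficient, or an average as in Lemma A.1. There is an efficient local test with $0<\Lambda_j\le2M/\eta$ and $\mathbf E_Q\ln\Lambda_j\ge J(f)-O(\eta)$.*

*Proof.* Lemma A.1 gives efficient $\tilde f$ and $\nu$ with
$$f+\eta\le\tilde f\le f+2\eta,\qquad \mu_f+2\eta\le\nu\le\mu_f+3\eta.$$
Then $\Lambda_j=\tilde f/\nu$ is calibrated for every $u$ and has the stated range. The score bound follows from $\ln\nu\le\nu-1$. ∎

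**Lemma A.3 (Splitting into history tests).** *For efficient $P$ and an efficient joint test $\Lambda\le M$, there are positive, efficient, moderate history tests with $\sum_j\log F_j(x_{\le j})\ge\lambda(x)-O(\eta)$ for all $x$.*

*Proof.* Put $\Lambda'=(1-\eta)\Lambda+\eta\in[\eta,M]$. Let $m_j(x_{\le j})$ be its expectation when the remaining variables are generated by their normal mechanisms. Then $m_0\le1$ and $m_n=\Lambda'$. Each ratio $m_j/m_{j-1}$ is a history test with values in $[\eta/M,M/\eta]$.

Approximating the $m_j$ by Lemma A.1 gives efficient $F_j$ between $(1-\eta/n)\,m_j/m_{j-1}$ and $m_j/m_{j-1}$. Hence $\prod_jF_j\ge(1-\eta)^2\Lambda$. ∎

## B Encryption from a prediction gap

Consider the following efficient experiment:

1. Draw a string $Z$, of which $U$ is a designated part, and an independent bit $B$.
2. Generate $X$ from $(U,B)$ with fresh coins.
3. Compute a function $Y$ of $(Z,X)$ that takes polynomially many values.

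Write $T=(U,X)$. The *loss* of a predictor $h(T)\in(0,1)$ is $\mathbf E[-B\log h-(1-B)\log(1-h)]$.

**Lemma B.1 (Prediction without the secret).** *If public-key encryption does not exist, then for every inverse polynomial $\gamma$, some efficient predictor $h(T)$ has loss at most $H(B\mid Y)+\gamma$ for all large $\kappa$.*

Holenstein and Renner (2005) amplify weak encryption under a condition on distinguishing advantages. Berman et al. (2018) start from a pseudoentropy gap, restricted so that decoding by search is efficient. We need arbitrary inverse-polynomial gaps, and so we combine the pseudoentropy argument of Vadhan and Zheng (2012) with polarization (Arıkan, 2010). The convergence estimate follows Guruswami and Xia (2015). For polar codes on wiretap channels, see Mahdavifar and Vardy (2011). We give all the steps, since the bounds must be uniform in the source.

*Proof.* Suppose that the conclusion fails. Then there is an infinite set $I$ on which such predictors need size $\kappa^{\omega(1)}$. We construct an encryption scheme for large $\kappa\in I$.

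Put $H_0=H(B\mid Y)+\gamma/2$. The constant predictor $1/2$ has loss $1$, so $H_0<1$.

**Step 1: a surrogate bit.** We find $B^*$ such that $H(B^*\mid T)\ge H_0$ and $(B^*,T)$ is indistinguishable from $(B,T)$.

Let $h_2$ be the binary entropy. Let $\mathcal H$ be the compact convex set of functions $q(T)\in[0,1]$ with $\mathbf E\,h_2(q)\ge H_0$. If $B^*$ has conditional mean $q(T)$, a distinguisher $D$ has signed advantage $\mathbf E[(B-q)g]$, where $g=D(1,\cdot)-D(0,\cdot)$.

Fix a constant $d$. Suppose that each $q\in\mathcal H$ is distinguished with advantage above $\kappa^{-d}$ by a circuit of size $\kappa^d$. The minimax theorem and Lemma A.1 give a single $g(T)\in[-1,1]$, of polynomial size, with
$$\mathbf E[(B-q)g]\ge\zeta:=\kappa^{-d}/2\qquad\text{for all }q\in\mathcal H.$$
Let $L(\theta)$ be the loss of $q_\theta=1/(1+2^{-\theta g})$. Direct calculation gives
$$L(0)=1,\qquad L'(\theta)=\mathbf E[(q_\theta-B)g],\qquad L(\theta)=\mathbf E\,h_2(q_\theta)+\theta L'(\theta).$$
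While $q_\theta\in\mathcal H$, we have $L'\le-\zeta$. Since $L\ge0$, the entropy must reach $H_0$ at some $\theta\le1/\zeta$. At that point $L(\theta)\le H_0$.

Computing this $q_\theta$ to polynomially many bits gives a polynomial-size predictor with loss at most $H(B\mid Y)+\gamma$. That is impossible for large $\kappa\in I$. Letting $d$ grow sufficiently slowly along $I$ gives $B^*$.

**Step 2: polarization.** A *source* is a bit with finite side information. From two independent copies of a source $(B;Y)$, form
$$(B;Y)^-=(B_1\oplus B_2;\ Y_1,Y_2),\qquad (B;Y)^+=(B_2;\ Y_1,Y_2,B_1\oplus B_2).$$
By the chain rule, their conditional entropies average to $H(B\mid Y)$.

For any source, let $q$ be the posterior probability of its bit. Put $z=2\sqrt{q(1-q)}$ and $\beta=\mathbf Ez$. The standard bounds $z^2\le h_2(q)\le z$ show that its conditional entropy lies in $[\beta^2,\beta]$.

Direct calculation gives $\beta^+=\beta^2$ and $z^-=\sqrt{z_1^2+z_2^2-z_1^2z_2^2}$. The last expression is convex in each argument. Jensen's inequality and the chord bound on $[0,1]$ therefore give
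$$\beta\sqrt{2-\beta^2}\le\beta^-\le\beta(2-\beta).$$
The lower bound implies $1-\beta^-\le(1-\beta^2)^2/(1+\beta)$. With $\varphi(\beta)=\sqrt{\beta(1-\beta)}$, we obtain
$$\frac{\varphi(\beta^+)+\varphi(\beta^-)}2\le\varphi(\beta)\cdot\frac{\sqrt{\beta(1+\beta)}+\sqrt{(2-\beta)(1-\beta^2)}}2 .$$
By Cauchy–Schwarz, the square of the last factor is at most $1-\beta^2(1-\beta)/2$. The factor equals $1/\sqrt2$ at both endpoints. Its maximum on $[0,1]$ is thus an absolute constant $\rho<1$.

Set $t=\lceil32\kappa/\gamma^2\rceil$ and $\tau=1/(2t)$. Choose $m=O(\log\kappa)$ with $\rho^m/\sqrt\tau\le\gamma/4$.

A word $\sigma\in\{+,-\}^m$ transforms $2^m$ independent copies into one source. Its bit is a parity of the original bits, which we call the *key bit*. Its side information consists of the original side information and a list of *disclosed parities*. Which parities are used depends only on $\sigma$.

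Let $\beta_\sigma$ be the parameter obtained from $(B;Y)$, and let $H^*_\sigma$ be the conditional entropy obtained from $(B^*;T)$. Since $\mathbf 1\{\beta>\tau\}\le\beta^2+2\varphi(\beta)/\sqrt\tau$, a uniformly random $\sigma$ satisfies
$$\Pr(\beta_\sigma>\tau)\le H(B\mid Y)+\gamma/4,\qquad \mathbf E_\sigma H^*_\sigma\ge H(B\mid Y)+\gamma/2 .$$
As $H^*_\sigma\le1$, some $\sigma$ has both $\beta_\sigma\le\tau$ and $H^*_\sigma\ge\gamma/4$. Fix it.

**Step 3: the scheme.** The secret key consists of $t2^m$ independent copies of $Z$. The public key consists of their parts $U$.

The sender draws the corresponding copies of $B$ and $X$, and groups them into $t$ blocks. The ciphertext contains all copies of $X$, the disclosed parities of each block, and the XOR of the message with the $t$ key bits.

The receiver computes all copies of $Y$, and chooses the more probable value of each key bit. This is efficient. The joint table of $(B,Y)$ has polynomially many dyadic entries and can be hardwired. The required probabilities follow exactly from the recursions
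$$p^-(b;y_1,y_2)=\sum_{b'}p(b\oplus b';y_1)\,p(b';y_2),\qquad p^+(b;y_1,y_2,e)=p(b\oplus e;y_1)\,p(b;y_2),$$
evaluated for both values of $b$ on a binary tree with $2^m$ leaves. Each guess is wrong with probability $\mathbf E\min(q,1-q)\le\beta_\sigma/2$. Decryption therefore fails with probability at most $t\tau/2=1/4$.

For security, note that the public key and ciphertext are an efficient function of the message and the independent pairs $(B,T)$. Replacing these pairs by copies of $(B^*,T)$ is undetectable, by a hybrid argument. The other coordinates in each hybrid can be hardwired, so $B^*$ need not be efficiently samplable.

After the replacement, let $b=|1-2q|$ be the posterior bias of a key bit. Then
$$\gamma/4\le H^*_\sigma\le\mathbf E\sqrt{1-b^2}\le\sqrt{1-(\mathbf Eb)^2},$$
so $\mathbf Eb\le e^{-\gamma^2/32}$. Biases multiply under XOR of independent bits. The mask on the message thus has expected bias at most $e^{-\kappa}$ given everything else that is public. The scheme is secure on $I$, contrary to the hypothesis. ∎

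## C Decomposition of moderate scores

**Proof of Lemma 3.1.** Write $Z=X_{<j}$, $U=\mathrm{PA}_j$ and $X=X_j$.

Suppose first that $G$ is transitive. Then $\mathrm{PA}_j$ contains all of its own ancestors. We can therefore sample $Z$ given $U=u$ by fixing $u$ and running the remaining mechanisms of $Q$ forward. Let $f(u,x)$ be the average of $F(Z,x)$ under this sampler. Then $\mu_f\le1$. Since $X$ and $Z$ are independent given $U$, Jensen's inequality gives $J(f)\ge\mathbf E_Q\ln F$. Apply Lemma A.2.

Now suppose that public-key encryption does not exist. We turn expected scores into prediction losses by making the anomaly rare, as in the theory of capacity per unit cost (Verdú, 1990).

Draw $Z$ from $Q$, and independently let $B=1$ with probability $\pi=\eta/M$. Draw $X$ from $Q_j(\cdot\mid U)$ if $B=1$, and from $P_j(\cdot\mid U)$ otherwise. Write $\mathbf E_1$ and $\mathbf E_0$ for expectations given $B$, so that $\mathbf E_1=\mathbf E_Q$.

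Let $Y$ be $F(Z,X)$ rounded up to a positive multiple of $\eta$. It takes polynomially many values, and
$$F\le Y\le2M,\qquad \mathbf E_0Y\le1+\eta.$$
The improvement of a predictor $h$ over the constant predictor $\pi$, measured in nats and divided by $\pi$, is
$$\Gamma(h)=\mathbf E_1\ln\frac h\pi+\frac{1-\pi}\pi\,\mathbf E_0\ln\frac{1-h}{1-\pi}.$$
For $h_Y=\pi Y/(1+\pi(Y-1))$, the inequality $\ln(1+s)\le s$ gives
$$\Gamma(h_Y)\ge\mathbf E_1\ln Y-\pi\,\mathbf E_1(Y-1)-(1-\pi)\,\mathbf E_0(Y-1)\ge\mathbf E_Q\ln F-3\eta .$$
The loss of $h_Y$ is at least $H(B\mid Y)$. Lemma B.1 with $\gamma=\pi\eta$ therefore gives an efficient $h(U,X)$ with $\Gamma(h)\ge\mathbf E_Q\ln F-4\eta$.

Put $f=h/\pi\le M/\eta$. The same logarithmic inequality yields
$$\Gamma(h)\le\mathbf E_1\ln f+1-\mathbf E_0f=J(f).$$
Lemma A.2 completes the proof. Neither case requires $G$ to be fixed. ∎

**Proof of Lemma 3.2.** Let the bypass start at the node $z$. Give each node three registers, equal to zero unless specified below.

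Node $z$ generates a key pair for $\kappa$-bit messages. The secret key is copied along the bypass, and the public key along a directed path from $z$ to $r$. Node $r$ encrypts a uniform message under $P$, and the message $0^\kappa$ under $Q$. The ciphertext is copied along a directed path from $r$ to $S$.

The value $x_S$ contains both the secret key and the ciphertext. Let $A$ be the event that decryption returns $0^\kappa$. Then $P(A)\le2^{1-\kappa}$ and $Q(A)\ge1-2^{-\kappa}$. The test $\Lambda=\frac12+2^k\mathbf 1_A$ proves the first claim.

For $j\ne r$, the second claim follows from Jensen's and Markov's inequalities. The bypass avoids $\mathrm{PA}_r\cup\{r\}$, so $(\mathrm{PA}_r,X_r)$ contains only the public key and the ciphertext. Its laws under $P$ and $Q$ are thus indistinguishable. This gives the tail bound, uniformly in $t$ because thresholds can be hardwired.

Finally, $\psi=\log(\Lambda_r+2^{-\kappa})$ lies in an interval of polynomial length. Integrating over thresholds gives
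$$\mathbf E_Q\lambda_r\le\mathbf E_Q\psi\le\mathbf E_P\psi+\mathrm{negl}\le\log(1+2^{-\kappa})+\mathrm{negl}.\qquad∎$$

**Proof of Theorem 3.3.** For the positive statements, apply Lemma A.3, and then Lemma 3.1 with accuracy $\eta/n$ to each $F_j$. The total loss is $O(\eta)$, which gives (3) after rescaling $\eta$. If $n$ grows, apply Lemma 3.1 to the node $j(\kappa)$ whose smallest adequate local test is largest. This gives one polynomial size bound for all nodes.

If $G$ is not transitive, some node $r$ has a proper ancestor that is not a parent. That ancestor is a bypass of length zero when $S$ consists of all nodes. If public-key encryption exists, Lemma 3.2 with $k=\lfloor\log\kappa\rfloor$ contradicts (3). ∎

**Proof of Corollary 3.4.** Lemma A.3 gives history tests $F_j\le M$, with $M$ polynomial, such that $\lambda\le\sum_j\log F_j+O(1)$.

Fix $j$ and a constant $t$. Start with $L_0=1$. For $k<t$, obtain $L_{k+1}$ by applying Lemma 3.1, with $\eta=1/2$, to the history test $(F_j+L_k)/2$. All these tests are efficient, and $L_t\le2^{O(t)}M$. With $\Delta_k=\mathbf E_Q(\log F_j-\log L_k)_+$, we have
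$$\mathbf E_Q\log L_{k+1}\ge\mathbf E_Q\log L_k+\Delta_k-O(1).$$
Summing shows that some $k<t$ has $\Delta_k\le(\log M)/t+O(1)$. Take this $L_k$ as $\Lambda_j$. Sum over the fixed number of nodes, and choose $t$ large enough. ∎

**Proof of Theorem 3.5 for moderate tests.** If there is a bypass, use Theorem 3.3 and Lemma 3.2.

Suppose that there is none. Put $A=\mathrm{PA}_r\cup\{r\}$. Let $W$ be the set of nodes with a directed path to $S$, possibly of length zero, that avoids $A$. Both $S$ and the parents of $W$ lie in $W\cup A$. Hence $X_S$ is an efficient function of $X_A$ and the coins of the nodes in $W$, and this function is the same under $P$ and $Q$.

The set $W$ contains neither $r$ nor any of its ancestors, so these coins are independent of $X_A$. Let $f(x_A)$ be the average of $\Lambda$ over them. The parents of $r$ have the same law under $P$ and $Q$, so $\mathbf E_Q\mu_f=\mathbf E_P\Lambda\le1$. Jensen's inequality now gives $J(f)\ge\mathbf E_Q\ln\Lambda$. Apply Lemma A.2. ∎

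## D Conservation of unrestricted scores

Sampling cannot in general estimate the mean of an exponentially large test. The next lemma obtains a valid normalization from a refuter instead. Its use of the minimax theorem is in the spirit of Barak et al. (2003).

**Lemma D.1 (Calibration from refutation).** *Suppose that no hard refutation problem exists. Let $Z$ have an efficiently samplable law $D$. Let $F(z,\omega)\in[2^{-s},2^s]$ be efficient, where $s\ge\kappa$ is polynomially bounded and $\omega$ is uniform. Put $\mu(z)=\mathbf E_\omega F(z,\omega)$, and assume $\mathbf E_D\mu\le1$. Then there is an efficient $v$, with $|v|$ polynomially bounded, such that for all large $\kappa$,*
$$v(z)\ge\log\mu(z)\ \text{ for every }z,\qquad \mathbf E_Dv\le3\eta .$$

*Proof.* Choose a polynomially bounded $b$ such that $2^bF$ is integer valued. Call $(\omega,k)$ a witness for $z$ if $k$ is an integer with $1\le k\le2^bF(z,\omega)$. Then $z$ has exactly $2^\ell\mu(z)$ witnesses, where $\ell=b+|\omega|$.

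Put $m=\lceil24s^2/\eta^2\rceil$, and define a refutation problem. An instance consists of $z_1,\dots,z_m$ drawn independently from $D$, and a uniform affine map $h$ over $\mathbb F_2$ with $\ell m+\kappa$ output bits. A witness is a tuple of witnesses for the $z_i$ that $h$ maps to zero.

Given the $z_i$, the number of witnesses has mean $2^{-\kappa}\prod_i\mu(z_i)$. By pairwise independence, its variance is at most its mean. The overall mean is at most $2^{-\kappa}$. Hence some efficient refuter $R$ accepts with probability at least $1/2$ for all large $\kappa$.

Now draw the $z_i$ from any law $D'$ with $\mathbf E_{D'}\log\mu>\eta$. By Hoeffding's inequality, with probability at least $7/8$,
$$\sum_i\log\mu(z_i)\ge m\eta/2\ge\kappa+3.$$
In that case Chebyshev's inequality gives a witness with probability at least $7/8$. So $R$ accepts with probability at most $1/4$.

By a hybrid argument, fixing all but one of the $z_i$, and fixing $h$, turns $1-R$ into a Boolean circuit $C$ with
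$$\mathbf E_{D'}C-\mathbf E_DC\ge\frac1{4m}.$$
The function $g=4ms\,(C-\mathbf E_DC)$ then satisfies $\mathbf E_Dg=0$ and $\mathbf E_{D'}g\ge s\ge\mathbf E_{D'}\log\mu$.

Let $\mathcal G$ be the finite set of all such functions, together with $0$. For *every* law $D'$, some $g\in\mathcal G$ has $\mathbf E_{D'}(\log\mu-g)\le\eta$. By the minimax theorem, some mixture $\bar g$ of members of $\mathcal G$ satisfies $\log\mu\le\bar g+\eta$ everywhere. Also $\mathbf E_D\bar g=0$. Approximate $\bar g$ within $\eta$ by Lemma A.1, and add $2\eta$ to obtain $v$. ∎

We also use two classical reductions, combined and stated for circuits.

**Theorem D.2 (Impagliazzo and Luby, 1989; Håstad et al., 1999).** *Let $(U,Z)$ be efficiently samplable, and let $\xi$ be an inverse polynomial. Suppose that no efficient randomized map $\mathrm{Inv}$ brings $(U,\mathrm{Inv}(U))$ within total variation distance $\xi$ of $(U,Z)$ for all large $\kappa$. Then some efficient map lengthens its input by $\kappa$ bits and, on a uniform input, has output indistinguishable from uniform on an infinite set of $\kappa$.*

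Such a generator gives a hard refutation problem. If there is no hard refutation problem, $\mathrm{Inv}$ therefore always exists.

**Proof of Theorem 3.5 for unrestricted tests.**

*Sufficiency.* Suppose that no hard refutation problem exists. Replace $\Lambda$ by $(1-2^{-\kappa})\Lambda+2^{-\kappa}$. This costs a negligible amount of score and makes $|\lambda|$ polynomially bounded.

The history $Z=X_{<r}$ has the same law under $P$ and $Q$, and the mechanisms after $r$ agree. Let $f(z,x)$ be the expectation of $\lambda$ when these later mechanisms are run from $(Z,X_r)=(z,x)$. Then $\mathbf E_Qf=\mathbf E_Q\lambda$.

Let $\mu(z)$ be the expectation of $\Lambda$ when all normal mechanisms from $r$ onward are run from $z$. Since $\mathbf E\mu(Z)\le1$, Lemma D.1 supplies a function $v$. Put $\psi=f-v$. Jensen's inequality gives
$$\sum_xP_r(x\mid\mathrm{pa}_r)\,2^{\psi(z,x)}\le\mu(z)\,2^{-v(z)}\le1\qquad\text{for every }z.\tag{5}$$
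Moreover, $\mathbf E_Q\psi\ge\mathbf E_Q\lambda-3\eta$, and $|\psi|\le M$ for some polynomial $M$.

Take $\mathrm{Inv}$ for $U=\mathrm{PA}_r$ and $\xi=\eta/M$. Overwrite the parent coordinates of $\mathrm{Inv}(u)$ with $u$, which cannot increase the total variation distance. Define
$$\lambda_r(u,x)=\mathbf E\,\psi(\mathrm{Inv}(u),x).$$
By (5) and Jensen's inequality, $2^{\lambda_r}$ is calibrated for every $u$. Since $X_r$ and $Z$ are independent given $U$ under $Q$,
$$\mathbf E_Q\lambda_r\ge\mathbf E_Q\psi-2M\xi\ge\mathbf E_Q\lambda-5\eta .$$
Finally, $\lambda_r$ is an average of an efficient, polynomially bounded function. Approximating it from below by Lemma A.1 gives (4), after rescaling $\eta$.

If $r$ has no parents, put it first in the causal order. Then $Z$ is empty, we can take $v=0$, and no inversion is needed. This case is therefore unconditional.

*Necessity.* Suppose that $r$ has a parent, and take a hard refutation problem with $a$-bit witnesses. Let that parent sample the instance $X$.

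Under $P$, node $r$ draws a uniform $W\in\{0,1\}^a$ and $a+\kappa$ further coins. It outputs $Y=1$ if $V(X,W)=1$ or all the further coins are zero, and $Y=0$ otherwise. Under $Q$, it always outputs $1$. Copy $Y$ along a path to $S$, and make all other nodes constant.

Since $P(Y=1)\le2^{1-a-\kappa}$, the function $\Lambda=2^{a+\kappa-1}y$ is a test on $S$. Its score under $Q$ is $a+\kappa-1$.

Any local test satisfies $\Lambda_r(x,1)\le1/P(Y=1\mid x)$. Hence $\lambda_r(x,1)\le a+\kappa$ for all $x$, and $\lambda_r(x,1)\le a$ whenever $N(x)\ge1$. Accepting when $\lambda_r(x,1)>a$ thus defines a refuter.

If $\Lambda_r$ is efficient, this refuter accepts with probability below $1/2$ for infinitely many $\kappa$. For those $\kappa$,
$$\mathbf E_Q\lambda_r\le a+\kappa/2=\mathbf E_Q\lambda-(\kappa/2-1).\qquad∎$$
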